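# Reconstruction threshold for hypergraph matchings, and list edge colouring with $\Delta+n^{o(1)}$ colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hardcore model on the line graph of a hypergraph is a random matching. On the $d$-ary $k$-uniform hypertree, $k\ge3$, we locate its reconstruction threshold at uncovered density of order $d^{-1/(k-2)}$. This is polynomially smaller than the density $d^{-1/(k-1)}$ at which the nibble stops. Our main result is that relative slack $d^{-1/(k-2)+o(1)}$ suffices to cover one side exactly, in every linear bipartite $k$-uniform hypergraph whose size is polynomial in its degree $d$. It follows that a simple graph with $n$ vertices and maximum degree $\Delta$ has list chromatic index at most $\Delta+n^{o(1)}$. For $\Delta\ge n^{\Omega(1)}$ this reduces the error term $\Delta^{1/2+o(1)}$ of Molloy and Reed to $\Delta^{o(1)}$.

## 1 Introduction

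The reconstruction threshold of a spin system on a tree is expected to mark the point where solutions of the associated constraint satisfaction problem break into clusters and local search becomes difficult [18]. For the hardcore model on the $d$-regular tree, the bounds of Brightwell and Winkler [5] and of Bhatnagar, Sly and Tetali [4] place it at density $(\ln d+(1+o(1))\ln\ln d)/d$. The latter authors point to its implications for finding large independent sets. The greedy algorithm stops at $(\ln d+O(1))/d$, so the room between greedy and reconstruction is only a second order term.

In this paper we consider line graphs of hypergraphs, where that room is a power of the degree, and show that it can be used in worst case instances. A *$k$-graph* is a $k$-uniform hypergraph. It is *linear* if any two edges share at most one vertex.

**Theorem 1.** *Fix $k\ge3$ and $\delta,C>0$, and let $\Delta$ be sufficiently large. Let $H$ be a linear $k$-graph on at most $\Delta^C$ vertices, and let $X$ be a vertex set meeting every edge exactly once. Suppose that vertices outside $X$ have degree at most $\Delta$, and vertices in $X$ have degree at least*
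$$\Delta+\Delta^{1-\frac1{k-2}+\delta}.$$
*Then $H$ has a matching covering every vertex of $X$.*

For $k=3$ the surplus is $\Delta^\delta$. It cannot be zero, since some Latin squares have no transversal. For $k\ge4$ we do not claim that the exponent is optimal. We write $\chi'_\ell$ for the list chromatic index.

**Corollary 1.1.** *Fix $k\ge2$ and $\delta,C>0$.*

a) *For large $n$, every simple graph with $n$ vertices and maximum degree $\Delta$ has $\chi'_\ell\le\Delta+n^\delta$.*

b) *For large $\Delta$, every linear $k$-graph with maximum degree $\Delta$ and at most $\Delta^C$ vertices has $\chi'_\ell\le\Delta+\Delta^{1-1/(k-1)+\delta}$. In particular, Steiner triple systems of order $n$ have $\chi'_\ell\le n/2+n^{1/2+o(1)}$.*

c) *For large $n$, given $n$ edge-disjoint matchings of size at least $n+n^\delta$ in a simple graph, there is a matching with one edge from each.*

### 1.1 The Hardcore Model

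In the $d$-ary $k$-uniform hypertree every vertex has $d$ child edges, each containing $k-1$ new vertices. Call a vertex *open* if it is the root or its parent edge is not in the matching. Working down from the root, leave each open vertex uncovered with probability $u\in(0,1)$, and otherwise cover it by a uniformly random child edge. This generates a Gibbs measure for the hardcore model on the line graph, with fugacity
$$\lambda=\frac{1-u}{du^k}.$$

### 1.2 The reconstruction problem

The model has *non-reconstruction* if the conditional probability that the root is uncovered, given the states of the edges at level $\ell$, tends to $u$ in probability as $\ell\to\infty$. Otherwise it has *reconstruction*.

**Theorem 2.** *For each $k\ge3$ there is a constant $C_k$ such that the model has reconstruction when $du^{k-2}\le4^{1-k}$, and non-reconstruction when $du^{k-2}\ge C_k$.*

The transition thus occurs at fugacity of order $d^{2/(k-2)}$. Theorem 2 is not used to prove Theorem 1, but the same quantity governs both. At uncovered density $u$, a vertex lies in about $du^{k-1}$ edges whose other vertices are all uncovered, and greedy methods need such edges. It lies in about $du^{k-2}$ edges with just one other covered vertex, and these are enough to keep the matching moving.

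### 1.3 Related Work

The closest earlier result is the bipartite matching theorem of Gould and Kelly [9, Theorem 1.6], which sharpens one of Delcourt and Postle [6]. For linear $k$-graphs it requires a surplus of $\Delta^{1-1/(k-1)+o(1)}$. Unlike Theorem 1, it places no restriction on the number of vertices.

Our proof improves a random matching in small steps. Each step forces in edges through uncovered vertices, and repairs nearly all the damage with augmenting paths of bounded length. The marginals of a step can be prescribed exactly, so the uncovered set obeys a linear recursion with noise. Some modes of this recursion decay too slowly, and for $k=3$ they would leave an error of order $\Delta^{1/2}$. We cancel them by slightly tilting the marginals of the next step. Finally, we release part of the slack as an independent random set and use it to cover every remaining vertex of $X$.

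#### Finding Large Matchings

Using the nibble of Rödl [22], Alon, Kim and Spencer [3] showed that a $d$-regular linear $k$-graph has a matching missing at most a fraction $d^{-1/(k-1)+o(1)}$ of the vertices. For $k=3$ this is still the bound quoted in [19]. For $k>3$, Kang, Kühn, Methuku and Osthus [16] improved the exponent by $\Theta(k^{-3})$ using augmenting stars. Keevash, Pokrovskiy, Sudakov and Yepremyan [17] combined the nibble with augmenting paths in Latin squares and Steiner triple systems, where strong expansion is available. The idea of augmenting a semi-random matching comes from these papers, and the underlying exchange move appears in Stinson's hill-climbing algorithm [23].

#### List Edge Colouring and Rainbow Matchings

The list edge colouring conjecture would give $\chi'_\ell\le\Delta+1$ for simple graphs. Galvin [8] proved the conjecture for bipartite graphs. In general Kahn [15] obtained $\Delta+o(\Delta)$, Häggkvist and Janssen [10] obtained $\Delta+\Delta^{2/3+o(1)}$, and Molloy and Reed [20] obtained $\Delta+\Delta^{1-1/k+o(1)}$ for linear $k$-graphs, $k\ge2$. The last is the best earlier bound we know; see also [9]. For the ordinary chromatic index of Steiner triple systems, [16] gives $n/2+n^{2/3-c}$ for a small $c>0$. Part c) of the corollary concerns the edge-disjoint case of a problem of Aharoni and Berger [1], for which Pokrovskiy [21] obtained $n+o(n)$ in bipartite graphs and [9] gives $n+n^{1/2+o(1)}$.

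**Proof of Corollary 1.1:** We apply Theorem 1 with a smaller $\delta$ to absorb rounding.

For b), let $X$ be the set of edges to be coloured. For each $e\in X$ and each colour $c$ in its list, form the edge $\{e\}\cup\{(v,c):v\in e\}$. This gives a linear $(k+1)$-graph of polynomial size in which each $(v,c)$ has degree at most $\Delta$. A matching covering $X$ is a proper colouring from the lists.

For a), colour greedily if $\Delta\le n^\delta$, and otherwise use b) with $k=2$.

For c), trim the matchings to size $\lceil n+n^\delta\rceil$, let $X=[n]$, and form $\{i,v,w\}$ for each edge $vw$ of the $i$th matching. $\Box$

## 2 Proof of Theorem 1

Set
$$\kappa=\frac1{k-2},\qquad \varepsilon=\frac{\min(\delta,\kappa)}{10},\qquad s=\lceil\Delta^{1-\kappa+8\varepsilon}\rceil,\qquad d=\Delta+s,$$
and delete edges until every vertex of $X$ has degree exactly $d$.

We first embed $H$ in a regular hypergraph. Let $Q\in[d^3,2d^3]$ be prime, and take copies of $H$ indexed by $[k-1]\times\mathbb Z_Q\times[d]$. For each $y\notin X$, $z\in\mathbb Z_Q$ and $1\le j\le\Delta-\deg y$, add a new vertex to $X$ with $d$ edges through it. The $i$th of these contains the copies $(l,z+lj,i)$, $l\in[k-1]$, of $y$. The result $H_1$ is linear, with degree $d$ on $X$ and $\Delta$ elsewhere. It suffices to cover $X$ in $H_1$.

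Next take copies of $H_1$ indexed by $[k]\times\mathbb Z_Q$. For each $y\notin X$, $z\in\mathbb Z_Q$ and $j\in[s]$, add a *dummy edge* on the copies $(l,z+lj)$, $l\in[k]$, of $y$. This gives a $d$-regular linear $k$-graph $(V,E)$ with $d^3\le|V|\le d^{O(1)}$ and $k$ dividing $|V|$. Fix one copy of $H_1$, the *home* copy. From now on $X$ refers to this copy, and $Y$ is the set of its other vertices.

Let $A$ be the $V\times E$ incidence matrix, and define $K$ and $W$ by
$$K=\frac1dAA^{\mathsf T}=\mathrm{Id}+(k-1)W.$$
The spectrum of $K$ lies in $[0,k]$. The matrix $W$ is symmetric and stochastic, with entries at most $1/d$ by linearity. Hence, for the indicator vectors in $\mathbb R^V$ of a vertex and of an edge,
$$\|W1_v\|_2,\ \|W1_e\|_2=O(d^{-1/2}).\tag{1}$$

We will use the parameters
$$p=d^{-\varepsilon},\quad \theta=d^{-\kappa+3\varepsilon},\quad \eta=\frac1{20k^2},\quad L=\lceil1/\varepsilon\rceil,\quad q=k(L+1)-2L.$$
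We write *w.o.p.* for "with probability $1-d^{-\omega(1)}$". All estimates are uniform in the vertices, weights and matchings involved, so polynomially many of them hold simultaneously w.o.p.

#### Two tail bounds

**Lemma 2.1.** *Let $R$ be a random set with $\mathbb P(S\subseteq R)\le(1+o(1))\rho^{|S|}$ for sets $S$ of each fixed size. Let $\mathcal F$ be a family of sets of bounded size, with repeats allowed, such that*
$$\sum_{F\in\mathcal F,\ F\supseteq S}\rho^{|F\setminus S|}\le b$$
*for every $S$, including $S=\emptyset$. Then w.o.p. at most $d^{o(1)}b$ members of $\mathcal F$ lie in $R$.*

**Proof:** Expand the $\ell$th moment of the count as a sum over $F_1,\dots,F_\ell$. Each $F_i$ has $O_\ell(1)$ possible intersections with the union of its predecessors, so the moment is $O_\ell(b^\ell)$. Apply Markov's inequality with $\ell$ arbitrarily large. $\Box$

Call a family of polynomially many $\{0,1\}$-valued variables $f_i$ *tame* if it has two properties.

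- Each $f_i$ is computed from polynomially many independent biased coins by an AND/OR/NOT circuit of bounded depth and polynomial size.
- There is an event, holding w.o.p., such that any two of its outcomes that differ in one coin differ in at most $d^{o(1)}$ of the $f_i$.

We need a standard fact about such circuits [2, 7], which follows by applying Håstad's switching lemma [12] once per layer. Fix $\nu,B>0$. Leave each input bit free with probability at most $d^{-\nu}$, independently, and set the others uniformly at random. Then, except with probability $d^{-B}$, the output depends on a bounded number of free bits.

**Lemma 2.2.** *If $(f_i)$ is tame and $F=\sum c_if_i$, then w.o.p.*
$$|F-\mathbb EF|\le d^{o(1)}\Big(\|c\|_\infty+\Big(\sum c_i^2\,\mathbb Ef_i\Big)^{1/2}\Big)\le o(1)\sum|c_i|\,\mathbb Ef_i+d^{o(1)}\|c\|_\infty.$$

**Proof:** The second inequality is AM-GM. For the first, assume $\|c\|_\infty=1$, put $G=\sum c_i^2f_i$, and fix $\nu>0$ and $\ell\ge2$. As $F$ is polynomially bounded, events of sufficiently small polynomial probability are negligible in $L^\ell$. We may therefore simulate each coin by comparing $O(\log d)$ uniform bits with a threshold, which keeps the depth bounded.

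Split the bits at random into $\lceil d^\nu\rceil$ groups, and let $\mathbb E_j$ integrate out group $j$. Revealing the groups in turn gives
$$\|F-\mathbb EF\|_\ell\le\sum_j\|F-\mathbb E_jF\|_\ell.$$

Condition on the splitting and on all bits outside group $j$. Outside a negligible event, each $f_i$ depends on at most $b=O(1)$ free bits. If $f_i$ depends on a bit, flipping that bit changes it with probability at least $2^{-b}$. By the second property of tameness, outside a further negligible event, each bit is therefore relevant to only $d^{o(1)}$ of the $f_i$.

The nonconstant $f_i$ now split into $d^{o(1)}$ subfamilies, each consisting of independent variables. Each nonconstant $f_i$ has $\mathbb E_jf_i\ge2^{-b}$. By Hoeffding's inequality, the conditional $L^\ell$ norm of $F-\mathbb E_jF$ is at most $d^{o(1)}(\mathbb E_jG)^{1/2}$. Thus
$$\|F-\mathbb EF\|_\ell\le d^{2\nu}\|G\|_\ell^{1/2}+1.$$
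The same bound for the coefficients $c_i^2$ gives $\|G\|_\ell\le\mathbb EG+d^{2\nu}\|G\|_\ell^{1/2}+1$, so $\|G\|_\ell=O(\mathbb EG+d^{4\nu})$. Since $\nu$ and $\ell$ are arbitrary, Markov's inequality completes the proof. $\Box$

#### Augmenting paths

Let $M$ be a matching leaving at least $k^2d$ vertices uncovered. By the Hajnal–Szemerédi theorem [11], a graph of maximum degree less than $t$ has a proper $t$-colouring with class sizes differing by at most one. So we can partition the uncovered vertices into $k$-sets, none containing two vertices of an edge. These sets and the edges of $M$ are the *blocks*. They partition $V$, and every edge outside $M$ meets $k$ distinct blocks.

A *walk* is a sequence $e_0,m_1,e_1,\dots,m_L,e_L$ of edges $e_i$ and blocks $m_i$, each with an ordering of its vertices, such that the last vertex of each term is the first vertex of the next. We say that it *uses* the blocks $m_i$. The shared vertices are its *connectors*. The other $q$ slots in the edges hold its *inputs*, and the other $q-k$ slots in the blocks hold its *outputs*.

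A walk is a *path* if the blocks it uses and the blocks of its inputs are $L+q$ distinct blocks. Replacing the $m_i$ by the $e_i$ then covers the inputs and uncovers the outputs.

Growing a walk outwards shows that exactly $N=d^{L+1}((k-1)!)^{2L+1}$ walks have a given vertex in a given slot. Likewise, $kN$ walks have a given block in a given position, and $kN/d$ have a given edge there.

For $d^{-\kappa+\varepsilon}\le\rho\le1$ put
$$D=d\rho^{k-2},\qquad \omega=\frac{\rho^{1-q}}N.$$
Then $D\ge d^\varepsilon$, so $\rho D^L\ge1$ and $\omega\le1/(\rho D^{L+1})\le1/D$.

**Lemma 2.3.** *The following hold.*

a) *Prescribe the vertex in one slot, or an edge outside $M$ in one position. Fix boundedly many blocks disjoint from it. All but an $O(1/d)$ fraction of the resulting walks are paths avoiding these blocks.*

b) *If $|S|=j\ge2$, then $O(N\rho^{j-1}/D)$ paths have $S$ among their inputs.*

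c) *If $|S|=j\ge1$, then $O(N\rho^{j-1}/D)$ paths use a given block and have $S$ among their inputs.*

**Proof:** As the walk grows, each new edge is one of $d$ edges through a known vertex. By linearity, only $O(1)$ of them contain a second vertex from a fixed block or a block already met. This proves a).

For b) and c), fix the slots of $S$ and the position of the given block. Suppose that $t$ edges contain vertices of $S$. Such an edge is determined once one of its connectors is known.

In b), if $j=t$, start from a vertex of $S$. There are $O(Nd^{1-t})$ paths, which suffices because $d\rho\ge D$ and $t\ge2$.

In the remaining cases, start from the given block or from an edge determined by two vertices of $S$. There are $O(Nd^{-t})$ paths. If $j\le(k-2)t+1$ this suffices, since $d^{-t}\rho^{1-j}\le D^{-t}$.

Otherwise $j=(k-2)t+2$, and $d^{-t}\rho^{1-j}=D^{-t}/\rho$. If $t=L+1$, this is at most $1/D$. If $t\le L$, some edge contains no vertex of $S$. Both end edges have all their $k-1\ge2$ inputs in $S$ and so are determined. Growing from both ends determines the edge without vertices of $S$ by its two connectors, which saves a further factor $d\ge1/\rho$. $\Box$

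#### One round of augmentation

Call a random set $R\subseteq V$ *$\rho$-uniform* if $\mathbb P(S\subseteq R)=(1+o(1))\rho^{|S|}$ for sets $S$ of each fixed size. Suppose that $R$ is $\rho$-uniform with $d^{-\kappa+\varepsilon}\le\rho\le d^{-\varepsilon}$. Fix $\gamma\in(0,1)$ and put $\gamma'=\gamma e^{-q^2\gamma}$.

In a *round* on $R$, each path is switched on independently with probability $\pi=\gamma\omega$. A path is *active* if it is on and all its inputs lie in $R$. It is *selected* if it is active and shares no input with another active path.

The round produces $q-k+1$ *offspring* sets. The first consists of the vertices of $R$ that are inputs of no active path. For each output slot there is one more, consisting of the vertices in that slot of a selected path.

**Lemma 2.4.** *The round has the following properties.*

a) *Each path is selected with probability $(1+o(1))\gamma'\rho/N$.*

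b) *The first offspring is $e^{-q\gamma}\rho$-uniform, and the others are $\gamma'\rho$-uniform.*

c) *W.o.p., for every block, the expected number of active paths using it, given $R$, is at most $d^{-\varepsilon/2}$. Also, w.o.p. every vertex lies in at most $d^{o(1)}$ active paths.*

**Proof:** Fix paths $\alpha_1,\dots,\alpha_i$ with disjoint inputs and a bounded set $S$ of further vertices. Let $F$ be the union of $S$ and these inputs. Condition on $F\subseteq R$ and on the $\alpha$'s being on. Let $\Xi$ count the other active paths with an input in $F$.

Compute a factorial moment of $\Xi$ by summing over one path at a time. Consider the number of inputs of the new path that lie in $F$ or among the inputs of earlier paths. Paths with exactly one such input contribute $(1+o(1))|F|qN\pi\rho^{q-1}=(1+o(1))q\gamma|F|$, by Lemma 2.3 a). Paths with two or more contribute $O(1/D)$, by Lemma 2.3 b). So $\Xi$ is asymptotically Poisson with mean $q\gamma|F|$, and
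$$\mathbb P(\alpha_1,\dots,\alpha_i\text{ are selected},\ S\subseteq\text{first offspring})=(1+o(1))\Big(\frac{\gamma'\rho}N\Big)^i(e^{-q\gamma}\rho)^{|S|}.\tag{2}$$
This proves a) and the first claim of b).

Let $Z_v$ count the selected paths with $v$ in a given output slot. Distinct selected paths have disjoint inputs, so (2) and Lemma 2.3 a) give
$$\mathbb E\prod_{v\in S}Z_v=(1+o(1))(\gamma'\rho)^{|S|},\qquad \mathbb E\Big[(Z_w-1)\prod_{v\in S}Z_v\Big]=O(\rho^{|S|+1})\quad(w\in S).$$
The rest of b) follows.

For c), apply Lemma 2.1 to the input sets of the relevant paths. By Lemma 2.3, w.o.p. the conditional expected number of active paths is at most $d^{o(1)}(\rho+1/D)$ for a given block, and at most $d^{o(1)}$ for a given input. Given $R$ the paths are active independently, so the Chernoff bound proves the last claim. $\Box$

#### A step with exact marginals

The final stage of the proof will need a random matching $P$ of dummy edges. Draw each dummy edge meeting $Y$ independently with probability $d^{-1-3\varepsilon}$. At each $y\in Y$, put the first drawn edge, if there is one, into $P$.

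**Proposition 2.5.** *There is a constant $a>0$ with the following property. Let $M$ be a matching with uncovered set $U$, let $\theta\le u\le1$ and $r=pu$, and let $\xi\in\mathbb R^E$. Suppose that*
$$\|W1_U-u\mathbf 1\|_\infty\le\eta u,\qquad \|\xi\|_\infty\le\eta r/d.\tag{3}$$
*Then there are a random matching $I$ and a random set $J\subseteq M$, containing every edge of $M$ that meets $I$, whose indicators together form a tame family, and such that*
$$\mathbb P(e\in I)=\frac pd|e\cap U|+\frac{ar}d+\xi_e\quad(e\in E),\qquad \mathbb P(m\in J)=\Big(a+k-\frac14\Big)r\quad(m\in M).$$

*If $u=\Theta(d^{-\varepsilon})$, we may also require $P\subseteq I$. In that case, conditionally on $P$, the family is still tame and each edge of $M$ disjoint from $P$ lies in $J$ with probability $O(r)$.*

**Proof:** By (3), $|U|\ge(1-\eta)u|V|\ge k^2d$, so we can fix blocks as above.

*Seeds.* Make each ordered edge whose first vertex is in $U$ a *seed*, independently with probability $p/(d(k-1)!)$. For $2\le i\le k$, the expected number of seeds with $i$th vertex $v$ is $p(W1_U)(v)\in[(1-\eta)r,(1+\eta)r]$. For fixed $i$ these counts are independent over $v$. So we can thin the set of $i$th vertices to a set $R_i$ containing each vertex independently with probability exactly $(1-2\eta)r$.

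Let $\sigma$ permute each block cyclically. The *initial classes* are the $(k-1)^2$ sets $\sigma^l(R_i)$, for $1\le l\le k-1$ and $2\le i\le k$.

*Rounds.* Run a round on each initial class, then on each offspring, and so on for $G$ generations. We treat one class at a time, with fresh coins. Dependence between different classes does not affect Lemma 2.4. Each generation multiplies the total density of the classes by
$$\varphi=e^{-q\gamma}+(q-k)\gamma'=1-k\gamma+O(\gamma^2).$$
Let $\Sigma$ be $\gamma'$ times the sum of the densities of the classes treated. Choose the constant $\gamma$ small, and then the constant $G$ large, so that
$$k\Sigma=k\gamma'\,\frac{1-\varphi^G}{1-\varphi}\,(k-1)^2(1-2\eta)r\ \ge\ (1-3\eta)(k-1)^2r.$$
All densities are $\Theta(r)$, and so lie in the range of Lemma 2.4. Define the constant $a_0$ by $a_0r=(L+1)k\Sigma$.

Call the seeds and the edges of selected paths *candidates*. By Lemmas 2.3 a) and 2.4 a), an edge $e\notin M$ occurs as a candidate $\frac pd|e\cap U|+(a_0+o(1))\frac rd$ times in expectation.

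Let $\tau(m)$ be the number of seeds meeting the block $m$ plus the number of selected paths using it. For $m\in M$,
$$\mathbb E\tau(m)\le k(k-1)(1+\eta)r+(1+o(1))Lk\Sigma\le(a_0+k-1+4k^2\eta+o(1))r.\tag{4}$$

*Collisions.* Consider a vertex $v\in m$. Each seed or path counted by $\tau(m)$ either has $v$ in one of its edges, or places $v$ in at most one class. A member of a class becomes an input of one selected path, or passes to the first offspring, or is dropped. Hence at most $\tau(m)$ candidates contain $v$. The candidates meeting only blocks with $\tau\le1$ therefore form a matching $I_0$.

To see that few candidates are lost, we show that for every class $R$, block $m$ and bounded set $S$,
$$\mathbb P\big(S\subseteq R,\ \tau(m)>|S\cap m|\big)=o(r^{|S|}).\tag{5}$$
We use the following consequence of Lemma 2.4 c). Condition on an event of probability at least $d^{-O(1)}$ determined by the history before a round and by the switches of boundedly many paths in that round. Then with probability $1-o(1)$, no other active path in this or a later round uses $m$.

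For an initial class, condition on $\sigma^{-l}(S)\subseteq R_i$. With probability $1-o(1)$, each $v\in\sigma^{-l}(S)$ is the $i$th vertex of exactly one seed. This seed is uniform among $\Theta(du)$ possibilities, only $O(1)$ of which meet $m$ if $v\notin m$. Some other seed meets $m$ with probability $O(p)$. This proves (5) for initial classes.

Now assume (5) for $R$. The first offspring inherits it. Let $\alpha_1,\dots,\alpha_i$ be paths whose input sets are disjoint with union $F$, and suppose that $i'$ of them use $m$. Their switches are independent of the past, so
$$\mathbb P\big(\alpha_1,\dots,\alpha_i\text{ are active},\ \tau(m)>|F\cap m|+i'\big)=o(\pi^ir^{|F|}).\tag{6}$$
Sum over the tuples that place the vertices of $S$ in a given output slot. By Lemma 2.3 a), all but an $O(1/d)$ fraction of them have $|F\cap m|+i'=|S\cap m|$. The exceptions are negligible by (2). This proves (5) for the other offspring.

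By (6) with $i=1$, given that a path is selected, its edges lie in $I_0$ with probability $1-o(1)$. The same holds for a seed, since other seeds and later paths reach its blocks with probability $o(1)$. Thus, for $e\notin M$,
$$\mathbb P(e\in I_0)=(1-o(1))\frac pd|e\cap U|+(a_0+o(1))\frac rd,\tag{7}$$
where the first $o(1)$ is nonnegative.

If $P$ is required, add it to $I_0$ and discard the other edges that meet it. Since $r=\Theta(d^{-2\varepsilon})$, each edge lies in $P$ with probability $o(r/d)$. So (7) still holds, and (4) still bounds the probability that $I_0$ meets $m\in M$.

*Correction.* Put $a=a_0+2\eta$. Let $b_e$ be the required value of $\mathbb P(e\in I)$ minus $\mathbb P(e\in I_0)$. By (3) and (7), $b_e\ge0$. The sum $\sum_{e\ni v}b_e$ is $O(p)$ for every $v$, and at most $(3\eta+o(1))r$ for $v\notin U$.

Propose each edge independently with probability $2b_e$. Given that it is proposed, an edge meets neither $I_0$ nor another proposal with probability $1-O(p)\ge\frac12$. Add such isolated proposals to $I_0$, after thinning each by an independent coin whose bias makes the probability of adding $e$ exactly $b_e$. This defines $I$.

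By (4), $I$ meets a given $m\in M$ with probability at most
$$(a_0+k-1+4k^2\eta+7k\eta)r\le\Big(a+k-\frac14\Big)r.$$
Let $J$ consist of the edges of $M$ meeting $I$, together with further edges chosen by independent coins to give equality. An edge of $M$ disjoint from $P$ can enter $J$ only through a candidate, a proposal or its own coin. These are independent of $P$, which gives the conditional bound $O(r)$.

*Tameness.* There are boundedly many stages. Each asks only whether polynomially many earlier indicators include at least one, or at least two, that hold. So the circuits have bounded depth and polynomial size.

W.o.p. every vertex lies in at most $\Lambda=d^{o(1)}$ seeds, active paths and proposals. Between two such outcomes, a change in one indicator causes $O(\Lambda)$ changes at the next stage. One coin therefore affects at most $\Lambda^{O(1)}$ edges of $I$ and $J$. This event does not involve $P$, and one coin changes at most two edges of $P$. So the argument applies with or without conditioning on $P$. $\Box$

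#### The recursion for the uncovered set

Start with $M_0=\emptyset$ and $u_0=1$, and set
$$r_t=pu_t,\qquad \beta_t=\Big(a+k-\frac14\Big)r_t,\qquad u_{t+1}=\Big(1-\beta_t-\frac p4\Big)u_t.$$
Let $T$ be the first time with $u_T<2\theta$, and let $t_0<T$ be the first time with $u_{t_0}\le d^{-\varepsilon}$. Then $T=O(p^{-1}\log d)$ and $\sum_{i\ge t}r_i\le4u_t$.

Let $U_t$ be the uncovered set of $M_t$, and put $h_t=1_{U_t}-u_t\mathbf 1$. We will cancel the part of $h_t$ in the spectral window $\mathcal W_t=[\theta/u_t,\frac12]$, which shrinks as $t$ grows. For $x\in[0,k]$ define
$$f_t(x)=\frac{1-\beta_t-px}{x}\,1_{x\in\mathcal W_t},\qquad \phi_t(x)=(1-\beta_t-px)\,1_{x\notin\mathcal W_t},$$
and let $\xi_t=d^{-1}A^{\mathsf T}f_t(K)h_t$.

At time $t<T$, halt if (3) fails for $M_t,u_t,\xi_t$. Otherwise apply Proposition 2.5, including $P$ if $t=t_0$, and set $M_{t+1}=(M_t\setminus J_t)\cup I_t$. Write $\mathbb P_t,\mathbb E_t$ for conditioning on the history that produced $M_t$, and put
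$$\zeta_t=1_{J_t}-1_{I_t}-\mathbb E_t(1_{J_t}-1_{I_t}).$$
We have $1_{U_{t+1}}=1_{U_t}+A(1_{J_t}-1_{I_t})$ and $A1_{M_t}=\mathbf 1-1_{U_t}$. Since $K\mathbf 1=k\mathbf 1$, the exact marginals give
$$h_{t+1}=(1-\beta_t-pK)h_t-A\xi_t+A\zeta_t=\phi_t(K)h_t+A\zeta_t.\tag{8}$$
Using (3), they also give
$$\mathbb E_t1_{U_{t+1}}=(1-\beta_t-p)1_{U_t}+\tfrac34r_t\mathbf 1-p(k-1)Wh_t-A\xi_t\le(1-\beta_t-p)1_{U_t}+r_t\mathbf 1.\tag{9}$$

The next lemma shows that $U_t$ and $M_t$ are well spread. For weights $w$ we write $w(S)=\sum_{i\in S}w_i$.

**Lemma 2.6.** *Each of the following holds w.o.p. as long as the process runs.*

a) *If $w\ge0$ on $V$ is determined at time $t'$, then for $t\ge t'$,*
$$w(U_t)\le3\frac{u_t}{u_{t'}}\|w\|_1+d^{\varepsilon+o(1)}\|w\|_\infty.$$

b) *If $c\ge0$ on $E$ is deterministic, then $c(M_t)\le O(\|c\|_1/d)+d^{\varepsilon+o(1)}\|c\|_\infty$.*

c) *If $g\in\mathbb R^V$ is deterministic, then*
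$$|\langle g,A\zeta_t\rangle|\le d^{o(1)}\Big(\sqrt{r_t\langle g,Kg\rangle}+\max_e|\langle g,1_e\rangle|\Big).$$

**Proof:** Put $\mu_t(e)=\mathbb P_t(e\in I_t)+\mathbb P_t(e\in J_t)$. By (3), $\sum_{e\ni v}\mu_t(e)\le p1_{U_t}(v)+O(r_t)$. Lemma 2.2 with coefficients $A^{\mathsf T}w$, together with (9), gives
$$w(U_{t+1})\le\Big(1-\beta_t-\frac34p\Big)w(U_t)+\frac32r_t\|w\|_1+d^{o(1)}\|w\|_\infty.$$
Part a) follows by induction on $t$.

Applying a) to $w=Ac/d$ with $t'=0$ gives
$$\mathbb E_t\,c(I_t)\le O(r_t\|c\|_1/d)+d^{o(1)}\|c\|_\infty.$$
By Lemma 2.2, $c(I_t)$ obeys a bound of the same form. Summing over time proves b).

As $\beta_t=O(r_t)=O(p)$, these two bounds imply
$$\sum_ec_e\mu_t(e)\le O(r_t\|c\|_1/d)+d^{o(1)}\|c\|_\infty.$$
Take $c_e=\langle g,1_e\rangle^2$, for which $\|c\|_1=d\langle g,Kg\rangle$. Lemma 2.2 now gives c). $\Box$

**Lemma 2.7.** *W.o.p. the process reaches time $T$.*

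**Proof:** Condition (3) holds at time $0$. Suppose that the process has reached time $t$, where $0<t<T$. We verify (3) using Lemma 2.6 c) for polynomially many deterministic vectors. Note that $u_td\ge\theta d\ge d^{3\varepsilon}$.

*The bound on $\xi_t$.* Since $f_t\phi_{t-1}=0$, equation (8) gives $d\,\xi_t(e)=\langle g,A\zeta_{t-1}\rangle$ with $g=f_t(K)1_e$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at most $\frac12$. By (1), every edge $e'$ satisfies
$$\|\Pi1_{e'}\|_2\le2\|(K-\mathrm{Id})1_{e'}\|_2=O(d^{-1/2}).$$
Both $f_t(x)$ and $xf_t(x)^2$ are at most $u_t/\theta$ and vanish for $x>\frac12$. So $\langle g,Kg\rangle$ and $|\langle g,1_{e'}\rangle|$ are $O(u_t/(\theta d))$, and
$$d\,|\xi_t(e)|\le d^{o(1)}u_t(\theta d)^{-1/2}=o(r_t).$$

*The bound on $Wh_t$.* Iterating (8) from $h_0=0$ gives
$$(Wh_t)(v)=\sum_{i<t}\langle g_i,A\zeta_i\rangle,\qquad g_i=F_i(K)W1_v,\qquad F_i=\phi_{i+1}\cdots\phi_{t-1}.$$
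We claim that $u_ixF_i(x)^2=O(u_t)$ on $[0,k]$. This is clear for $i=t-1$, so let $i<t-1$. For $x>\frac12$ we have $0\le F_i(x)\le u_t/u_{i+1}$, which suffices. For $x\le\frac12$, either $F_i(x)=0$, or $x<\theta/u_{i+1}$ and so $u_ix\le2\theta\le u_t$. This proves the claim, and by (1),
$$r_i\langle g_i,Kg_i\rangle=O(pu_t/d).$$

Next write $F_i(x)=F_i(1)+(x-1)\tilde F_i(x)$. The function $F_i$ takes values in $[0,1]$ and is $pT$-Lipschitz on $(\frac12,k]$, so $|\tilde F_i|=O(\log d)$. Hence
$$\langle g_i,1_e\rangle=F_i(1)\langle W1_v,1_e\rangle+(k-1)\langle\tilde F_i(K)W1_v,W1_e\rangle=O\Big(\frac{\log d}d\Big).$$
We conclude that
$$|(Wh_t)(v)|\le Td^{o(1)}\Big(\sqrt{pu_t/d}+1/d\Big)=o(u_t).\qquad\Box$$

#### Covering the remaining vertices

We now use the blocks of $M_{t_0}$. Let $R$ be the set of vertices of $Y$ covered by $P$. Given $M_{t_0}$, it contains each vertex of $Y$ independently with the same probability $\rho=\Theta(d^{-\kappa+5\varepsilon})$. Define $D$ and $\omega$ from this $\rho$, so that $D=\Omega(d^{5\varepsilon})$.

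For $x\in X$, an *$x$-path* is a path that starts at $x$ and in which each $m_i$ is a home edge of $M_{t_0}$ with last vertex in $X$. All its edges are home edges, and its inputs other than $x$ lie in $Y$.

Each $x\in X$ has $\Theta(N)$ such paths. Indeed, by (3), only an $o(1)$ fraction of the neighbours of any vertex $v$ is uncovered at time $t_0$. The fraction covered by dummy edges is also $o(1)$, by Lemma 2.6 b) with $c_e=\langle W1_v,1_e\rangle$ on dummy edges, for which $\|c\|_1\le s$. So a fraction $(1-o(1))(k-1)^{-L}$ of the walks from $x$ have the required form, and almost all of these are paths by Lemma 2.3 a).

Call an $x$-path *ready* if its inputs other than $x$ lie in $R$. These inputs and the blocks it uses are its *resources*. Give each ready path weight $\omega$. Let $Z_x$ be the total weight of the ready $x$-paths, and $Z_{x,z}$ the weight of those having $z$ as a resource.

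**Lemma 2.8.** *There is a constant $c_0>0$ such that w.o.p., for all $x\in X$ and all resources $z$,*
$$Z_x\ge2c_0,\qquad Z_{x,z}\le\frac{d^{o(1)}}D,\qquad \sum_{x'\in X}Z_{x',z}\le\frac{d^{o(1)}}\rho.$$
*Moreover, the ready $x$-paths using a block that meets $R$ have total weight $o(1)$.*

**Proof:** The number of ready $x$-paths has mean $\mu=\Theta(1/\omega)$. Let $\bar\mu$ be the sum, over ordered pairs of $x$-paths sharing an input other than $x$, of the probability that both are ready. Lemma 2.3 b) gives $\bar\mu=O(\mu^2/D)$. By Janson's inequality [14], the count is below $\mu/2$ with probability at most $\exp(-\mu^2/(8\bar\mu))=e^{-\Omega(D)}$.

The upper bounds follow from Lemma 2.1. We check its hypothesis, which concerns the expected weight of the paths containing a specified set of further inputs, given that these lie in $R$. For $Z_{x,z}$ this weight is $O(1/D)$, by Lemma 2.3 b) when $z$ is a vertex and by c) when $z$ is a block. When $x$ is not prescribed it is $O(1/\rho)$, by the same bounds and the count $O(N)$ of all paths through $z$.

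For the last claim, apply Lemma 2.1 to the sets formed by the inputs other than $x$ and one vertex of a used block. The corresponding weight is $O(1/D)$ if that vertex is specified, by Lemma 2.3 c), and $O(\rho)$ if it is not. $\Box$

Call a ready path *intact* if its blocks, and the edges of $P$ at its inputs, all belong to $M_T$.

Fix $x$ and discard the paths in the last claim of Lemma 2.8. Assign to each block and each edge of $P$ the weight of the remaining $x$-paths that rely on it. These weights sum to $O(Z_x)$ and are each at most $d^{o(1)}/D$. In each step $t\ge t_0$, an edge of positive weight is deleted with probability $O(r_t)$, conditionally on the past and on $P$. By Lemma 2.2, the total weight lost is w.o.p. at most
$$O(u_{t_0})Z_x+Td^{o(1)}/D=o(Z_x).$$
So every $x\in X$ has at least $c_0/\omega$ intact paths.

Next apply Lemma 2.6 a), with $t'=t_0+1$ and $w_x=Z_{x,z}$. W.o.p. every resource $z$ satisfies
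$$\sum_{x\in X\cap U_T}Z_{x,z}\le d^{o(1)}\Big(\frac{\theta d^\varepsilon}\rho+\frac{d^\varepsilon}D\Big)=o(1).$$

Fix an outcome with these properties. Form a graph on the intact $x$-paths with $x\in X\cap U_T$, joining two paths from different starting vertices if they share a resource. Its maximum degree is $o(1/\omega)$, and each $x$ contributes a class of at least $c_0/\omega$ paths. Haxell's theorem [13] states that if every class in a vertex partition has size at least twice the maximum degree, then some independent set meets every class. So we can choose one intact path for each $x\in X\cap U_T$, with no resource shared.

Take the home edges of $M_T$, and for each chosen path replace its blocks by its edges. Every vertex of a new edge is of one of three kinds: an uncovered vertex of $X$, a vertex covered in $M_T$ by a dummy edge, or a vertex of a removed block. No vertex is used twice, so the result is a matching of the home copy. It covers $X\cap U_T$. It also covers the vertex of $X$ in each removed block, since that vertex is a connector. Hence it covers $X$, and Theorem 1 follows. $\Box$

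## 3 Proof of Theorem 2

Notation in this section is independent of Section 2. Let $\mathbb P^*$ be the law given that the root is uncovered. Let $x_\ell$ be the likelihood ratio $d\mathbb P^*/d\mathbb P$ of the edge states at level $\ell$. The posterior probability that the root is uncovered is $ux_\ell$. Thus $x_\ell\le1/u$, and non-reconstruction means $x_\ell\to1$ in probability.

Let $Y_1,\dots,Y_d$ be independent, each a product of $k-1$ independent copies of $x_\ell$ under $\mathbb P$. Put
$$S=\frac1d\sum_iY_i,\qquad Z=u+(1-u)S.$$
If the root is uncovered, all its children are open. If it is covered, the subtrees at the $k-1$ children in the covering edge have law $\mathbb P^*$ instead. By Bayes' rule, $x_{\ell+1}$ under $\mathbb P^*$ is therefore distributed as $1/Z$. Note that $\mathbb EZ=1$ and $Z\ge\max(u,\min(1,S))$.

For reconstruction we use a Hellinger-type recursion. Let
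$$B_\ell=\mathbb E\sqrt{x_\ell/u}=\mathbb E^*(ux_\ell)^{-1/2},$$
so that $B_1=1$. By subadditivity of the square root,
$$B_{\ell+1}=\mathbb E\sqrt{Z/u}\le1+\sqrt{d/u}\ \mathbb E\sqrt{Y_1}=1+\sqrt{du^{k-2}}\ B_\ell^{k-1}.$$
If $du^{k-2}\le4^{1-k}$, then $B_\ell\le2$ for all $\ell$. Non-reconstruction would give $B_\ell\to u^{-1/2}>2$, so the model has reconstruction.

Now let $du^{k-2}\ge C_k$ with $C_k$ large, so that $d$ is large and $u\ge1/d$. Following the plan of [4], we first show that the information becomes small and then that it contracts.

Put $\psi_\ell=\mathbb E^*\min(1,2/x_\ell)>0$. Change measure to $\mathbb P^*$ in each factor of $Y_1$, and bound all but one factor by $1/u$. This gives
$$d\,\mathbb E\min\Big(1,\frac{2Y_1}d\Big)\ge2\,\mathbb E^*\min\Big(1,\frac{du^{k-2}}{2x_\ell}\Big)\ge2\psi_\ell.$$
For $z_i\ge0$ we have $\min(1,\sum z_i)\ge1-\prod(1-\min(1,z_i))$. Hence
$$\psi_{\ell+1}\ge\mathbb E\min(1,2S)\ge1-e^{-2\psi_\ell}.$$
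So $\psi_\ell\ge\frac12$ for all large $\ell$, and then $\mathbb P^*(x_\ell\le8)\ge\frac14$. It follows that
$$\mathbb E\big[Y_1;\,Y_1\le8^{k-1}\big]\ge4^{1-k}=:2c,$$
and Hoeffding's inequality gives $\mathbb P(S<c)\le e^{-\Omega(d)}$.

Let $v_\ell=\operatorname{Var}x_\ell$. Then $v_{\ell+1}=\mathbb E(1/Z)-1$, so $v_\ell=O(1)$ for all large $\ell$. As $\operatorname{Var}Y_1=(1+v_\ell)^{k-1}-1$, we then have
$$v_{\ell+1}=\mathbb E\frac{(Z-1)^2}Z\le O(v_\ell/d)+d\,\mathbb P(S<c).\tag{10}$$
In particular, $v_\ell=O(1/d)$ eventually.

Finally, $S<c$ forces at least half of the $Y_i$ to be at most $\frac12$. By Chebyshev's inequality and independence, this has probability at most $2^d(4\operatorname{Var}Y_1)^{d/2}=(O(v_\ell))^{d/2}$. Now (10) gives $v_{\ell+1}\le v_\ell/2$ for all large $\ell$, so $x_\ell\to1$ in $L^2$. $\Box$

## References

[1] R. Aharoni and E. Berger. Rainbow matchings in $r$-partite $r$-graphs. *Electron. J. Combin.* 16, 2009.

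[2] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic* 24, 1983.

[3] N. Alon, J. H. Kim and J. Spencer. Nearly perfect matchings in regular simple hypergraphs. *Israel J. Math.* 100, 1997.

[4] N. Bhatnagar, A. Sly and P. Tetali. Reconstruction threshold for the hardcore model. arXiv:1004.3531.

[5] G. Brightwell and P. Winkler. A second threshold for the hard-core model on a Bethe lattice. *Random Structures Algorithms* 24, 2004.

[6] M. Delcourt and L. Postle. Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings. arXiv:2204.08981.

[7] M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17, 1984.

[8] F. Galvin. The list chromatic index of a bipartite multigraph. *J. Combin. Theory Ser. B* 63, 1995.

[9] S. Gould and T. Kelly. Advancing the Rödl nibble: new bounds on matchings and the list chromatic index of hypergraphs. arXiv:2511.11375.

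[10] R. Häggkvist and J. Janssen. New bounds on the list-chromatic index of the complete graph and other simple graphs. *Combin. Probab. Comput.* 6, 1997.

[11] A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and its Applications II*, 1970.

[12] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[13] P. Haxell. A note on vertex list colouring. *Combin. Probab. Comput.* 10, 2001.

[14] S. Janson. Poisson approximation for large deviations. *Random Structures Algorithms* 1, 1990.

[15] J. Kahn. Asymptotically good list-colorings. *J. Combin. Theory Ser. A* 73, 1996.

[16] D. Y. Kang, D. Kühn, A. Methuku and D. Osthus. New bounds on the size of nearly perfect matchings in almost regular hypergraphs. arXiv:2010.04183.

[17] P. Keevash, A. Pokrovskiy, B. Sudakov and L. Yepremyan. New bounds for Ryser's conjecture and related problems. *Trans. Amer. Math. Soc. Ser. B* 9, 2022.

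[18] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS* 104, 2007.

[19] H. Lee. Matching statistics in regular hypergraphs and applications. arXiv:2611.17197.

[20] M. Molloy and B. Reed. Near-optimal list colorings. *Random Structures Algorithms* 17, 2000.

[21] A. Pokrovskiy. An approximate version of a conjecture of Aharoni and Berger. *Adv. Math.* 333, 2018.

[22] V. Rödl. On a packing and covering problem. *European J. Combin.* 6, 1985.

[23] D. R. Stinson. Hill-climbing algorithms for the construction of combinatorial designs. *Ann. Discrete Math.* 26, 1985.
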